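# The Smallest Blur That a Sparsity Penalty Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most blind deconvolution algorithms penalize the magnitudes of image gradients. Krishnan, Bruna and Fergus argued that this works even when the gradients are not sparse, and suggested that non-local penalties could make it consistent. We study this question for $N$ independent gradients whose density is symmetric, unimodal, smooth at zero, and hyper-Laplacian in the tails, with exponent $0<\alpha<1$. When a fraction $\epsilon$ of a fixed blur is mixed into the image, there is a sharp threshold at $\epsilon=C(\log N)^{1-2/\alpha}$, and we compute $C$. At any fixed fraction of the threshold, every penalty that is nondecreasing in the magnitudes, however non-local or non-convex, gives the blurred image a stochastically no larger cost, up to probability $N^{-c}$. Above the threshold, an explicit patch-based penalty prefers the sharp image with high probability. For noise-free data, a known density and an invertible kernel of known support, this penalty estimates the kernel with error $O((\log N)^{1-2/\alpha})$. In contrast, the expected cost of a pointwise penalty is not raised by blurs up to a strength independent of $N$. The lower bounds compare explanations of the data that leave the same residual.

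## 1 Introduction

Levin et al. [2] showed that heavy-tailed gradient priors give blurred images a lower cost than sharp ones. Much of the later work on blind deconvolution has looked for a penalty that reverses this preference [1, 3, 4].

In the gradient domain, the observation is
$$y=k_*\star x+n,$$
where $x$ holds the sharp gradients, $k_*$ is the unknown kernel and $n$ is noise. If $k_*=k\star h$, the pair $(h\star x,k)$ leaves exactly the same residual as $(x,k_*)$. No data term can separate the two, so the choice falls to the regularizer.

Krishnan, Bruna and Fergus [1] identified sparsity promotion as the main ingredient shared by successful MAP and variational methods. In their account the penalty need not be a good image prior, since its job is to single out isolated salient gradients. They closed by stating that existing schemes are not consistent as the image grows, and by suggesting that non-local terms could repair this.

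If the penalty need not be a prior, it is natural to optimize over all penalties. We call a Borel function $\Phi:\mathbb R^N\to\mathbb R$ a *sparsity penalty* if
$$|u_i|\le |v_i|\ \text{ for all } i\quad\Longrightarrow\quad \Phi(u)\le\Phi(v). \tag{1}$$
It may couple all pixels, be discontinuous, and depend on $N$ and on the law of the image.

We work with independent gradients that have hyper-Laplacian tails and a smooth density, as specified in Section 2.2. Our contributions are the following.

- We find an explicit set of filters $h$, of size $(\log N)^{1-2/\alpha}$ around the identity, for which no sparsity penalty prefers $x$ to $h\star x$ in distribution (Theorem 3.1).
- We construct a patch-based penalty that rejects the competing filters outside this set (Theorem 4.1). The two results match, including the constant.
- For noise-free data and invertible kernels, this penalty gives a consistent estimator. For pointwise penalties, the set of filters that do not raise the expected cost does not shrink with $N$ (Proposition 3.2).

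In this setting, then, the suggestion of [1] is correct, but the resolution it can deliver is only logarithmic in the image size.

The closest earlier results concern particular classes of penalties. Levin et al. [2] treat $\sum_i|u_i|^\alpha$. Convex shift-invariant penalties never prefer the sharp image, by Jensen's inequality; see Benichoux et al. [5] and Perrone and Favaro [6] for results of this type. Nguyen et al. [7] take the preference for blur as a hypothesis and check it numerically for learned priors. To our knowledge, no earlier bound covers the whole class (1) or gives its dependence on $N$. Our main tool is a comparison inequality in the spirit of Anderson's [10], for sets that need not be convex. We prove it by interpolating between two laws, as in Slepian's lemma [11].

Some methods lie outside the analysis. The ratio $\ell_1/\ell_2$ of [9] violates (1), as do priors that use the signs of the gradients. Cho and Lee [8] show experimentally that a strong penalty can also succeed by discarding texture into a large residual. Our lower bounds do not address that mechanism.

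*Notations:* Images are periodic, with $N=L^2$ pixels. Filters on $\mathbb Z^2$ act through their periodization, and $|j|$ is the sup norm of an index. We write $\delta$ for the Dirac filter, $h_0$ for the central tap of $h$, and $h^\circ=h-h_0\delta$. The Fourier transform of $k$ is $k_f$, and $\|\cdot\|$ is the $\ell_2$ norm. Constants $c,C>0$ may change from line to line and never depend on $N$.

## 2 Penalties, Images and Competing Explanations

### 2.1 MAP and Variational Penalties

Condition (1) holds for $\sum_i|u_i|^p$, for $\|u\|_0$, for the truncated quadratic of Xu et al. [4], and for sums of $\ell_p$ norms of overlapping patches. It also holds for every finite reweighted least squares penalty
$$\Phi(u)=\inf_{w\ge0}\ \sum_i w_iu_i^2+\Theta(w),$$
however $\Theta$ couples the weights.

Wipf and Zhang [3, Theorem 1] showed that the standard variational algorithm is coordinate descent on a MAP objective with the penalty
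$$\sum_i\min_{\gamma\ge0}\Big[\frac{u_i^2}{\gamma}+\log(\lambda+\gamma\|k\|^2)+f(\gamma)\Big], \tag{2}$$
where $\lambda$ is the noise level and $f$ encodes the prior. This satisfies (1) and is nondecreasing in $\|k\|$.

### 2.2 The Image Model

Throughout, the $x_i$ are independent with density $p=e^{-V}$, and we assume:

> **(H)** $V$ is even and $C^2$, $V''(0)>0$, $V'>0$ on $(0,\infty)$, and $V'(z)\sim\alpha z^{\alpha-1}$ as $z\to\infty$, where $0<\alpha<1$.

An example is $p(z)\propto\exp(-(\tau^2+z^2)^{\alpha/2})$ with any $\tau>0$. This is the prior described in [1], with its cusp rounded to represent fine texture. The case $\tau=0$ is excluded.

Let $q=2p$ be the density of $|x_i|$, and let $T(z)=\mathbb P(|x_i|>z)$. Under (H), $V'(z)\le C\min(z,z^{\alpha-1})$ for $z>0$. By l'Hôpital's rule, as $z\to\infty$,
$$\frac{q(z)}{T(z)}\sim\alpha z^{\alpha-1},\qquad -\log T(z)\sim z^\alpha,\qquad \int_z^\infty w^2q(w)\,dw\sim\frac{z^{3-\alpha}q(z)}{\alpha}. \tag{3}$$
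Define
$$\kappa=\max_{z\ge0}\frac{V'(z)q(z)}{T(z)},\qquad \epsilon_N=\frac{2\alpha}{\kappa}(\log N)^{1-2/\alpha}.$$
The ratio vanishes at $0$ and at $\infty$, so its maximum is attained at some $z_*>0$.

### 2.3 Competing Explanations

We call a compact set $\mathcal H\subset\ell_1(\mathbb Z^2)$ *admissible* if its filters sum to one, none of them is a nontrivial translate of $\delta$, and
$$|h_j-\delta_j|\le C\|h-\delta\|_1e^{-c|j|}\qquad(h\in\mathcal H). \tag{4}$$
Since $\|h^\circ\|_1\ge\frac12\|h-\delta\|_1$, there are then $R_0$ and $c_1>0$ such that
$$\max_{0<|j|\le R_0}|h_j|\ge c_1\|h-\delta\|_1\qquad(h\in\mathcal H). \tag{5}$$
We use two examples.

*Partial blurs.* Fix a finitely supported probability vector $\nu$ with $\nu_0=0$. The filters $(1-\epsilon)\delta+\epsilon\nu$ with $0\le\epsilon\le\frac12$ form an admissible set. We call $\epsilon$ the strength of the blur.

*Wrong kernels.* Fix $\beta>0$ and a centered square window $W$ of side at least $3$. Let $\mathcal K$ be the set of nonnegative kernels on $W$ with sum one and $|k_f|\ge\beta$. Whenever $\mathcal K$ appears, we assume that $k_*\in\mathcal K$ is positive on $W$ and that $\min|(k_*)_f|>\beta$. Put
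$$h^{(k)}=k_*\star k^{-1},\qquad x^{(k)}=h^{(k)}\star x.$$
The pair $(x^{(k)},k)$ leaves the true residual. Without noise, $x^{(k)}=k^{-1}\star y$.

The filters $h^{(k)}$ form an admissible set. Indeed, the inverses $k^{-1}$ decay exponentially, uniformly on $\mathcal K$, because the functions $1/k_f$ are holomorphic and bounded on a common strip. The identity $k\star(h^{(k)}-\delta)=k_*-k$ then gives (4) and $\|h^{(k)}-\delta\|_1\asymp\|k-k_*\|$. Finally, no nontrivial translate of $k_*$ fits in $W$.

## 3 The Common Limitation

This section describes the filters that sparsity promotion cannot reject. They are determined by the sign of
$$Q_N(h)=\frac{\|h^\circ\|^2}{\epsilon_N^2}-\frac{1-h_0}{\epsilon_N}.$$
For a partial blur, $Q_N$ changes from negative to positive at the strength
$$\epsilon=\frac{2\alpha}{\kappa\|\nu\|^2}\,(\log N)^{1-2/\alpha}. \tag{6}$$
In any admissible set, (5) shows that $Q_N(h)\le1$ implies $\|h-\delta\|_1\le C\epsilon_N$.

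### 3.1 Arbitrary Sparsity Penalties

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Assume (H). Let $\mathcal H$ be admissible, let $0<\eta<1$, and put $\lambda_N=1-\eta\epsilon_N/2$. There are $c>0$ and $N_0$, depending only on $p,\mathcal H,\eta$, with the following property. For $N\ge N_0$, every $h\in\mathcal H$ with $Q_N(h)\le-\eta$ and every sparsity penalty $\Phi$ satisfy*

*(a) $\mathbb P(\Phi(h\star x)\le z)\ge\mathbb P(\Phi(\lambda_Nx)\le z)-N^{-c}\ge\mathbb P(\Phi(x)\le z)-N^{-c}$ for all $z$;*

*(b) $\mathbb P(\Phi(h\star x)\le\Phi(x))\ge c\,\epsilon_N$.*

*Suppose in addition that $\Phi(u)=\sum_i\phi((u_{i+j})_{j\in J})$, where $J$ is a fixed finite patch and $\phi\ge0$ is a fixed sparsity penalty with finite nonzero variance on $x$. Then*

*(c) $\mathbb P(\Phi(h\star x)<\Phi(x))\to1$, uniformly over these $h$.*

Part (a) says that a slight blur lowers the distribution of every penalty at least as much as a small uniform loss of contrast does. Parts (b) and (c) compare the two costs on the same image.

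The threshold comes from a competition at a salient gradient of height $a$. A blur of strength $\epsilon$ makes such gradients rarer, by a factor of about $1-\alpha\epsilon a^\alpha$. It also adds echoes $\pm\epsilon a\nu_j$ to the neighbors. The echoes have random signs relative to the texture, so they matter only at second order. They raise the chance that all neighbors exceed $z_*$ by a factor of about $1+\frac\kappa2\epsilon^2a^2\|\nu\|^2$. At the largest height present in the image, $a\approx(\log N)^{1/\alpha}$, the two effects balance at (6). The proof shows that no other pattern, of any size, does better.

### 3.2 Pointwise Penalties

Without interactions between pixels, the limitation does not disappear as $N$ grows. The remaining statements of this section are proved in Appendix B.

**Proposition 3.2.** *Assume (H). There are $c,C>0$, depending only on $p$, such that every periodic filter with $\|h-\delta\|_1\le c$ and $1-h_0\ge C\|h^\circ\|_1^2$ satisfies*
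$$\mathbb P(|(h\star x)_i|>z)\le T(z)\qquad\text{for all }z\ge0.$$

Hence a partial blur below a fixed strength cannot raise the expectation of $\sum_i\phi(|u_i|)$ for any nondecreasing $\phi$, even if $\phi$ depends on $N$.

### 3.3 Regularization of the Kernel

A prior on $k$ need not help. For a perturbation $v$ on $W$ with sum zero, let
$$\ell(v)=(v\star k_*^{-1})_0.$$
This is the derivative at $k_*$, in the direction $v$, of the frequency average of $\log|k_f|$.

**Corollary 3.3.** *Assume (H). Let $\Psi$ be a fixed function of $k$ that is $C^1$ near $k_*$. Suppose that some $v$ has $\ell(v)>0$ and, unless $\Psi$ is constant, $\nabla\Psi(k_*)\cdot v<0$. Then there are $s,c>0$ such that, for large $N$, the kernel $k_N=k_*+s\epsilon_Nv$ has the following property.*

*Let $F(k)=\Phi(x^{(k)},\Psi(k))$, where $\Phi$ is a sparsity penalty in its first argument and nondecreasing in its second. For all $z$ and all $k\in\mathcal K$ with $\|k-k_*\|\le c\epsilon_N$,*
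$$\mathbb P(F(k_N)\le z)\ge\mathbb P(F(k)\le z)-N^{-c}.$$
*Moreover, $\mathbb P(F(k_N)\le F(k_*))\ge c\epsilon_N$.*

A single wrong kernel is thus as good, in distribution, as each kernel in a ball around the truth. The choice $\Psi=\|k\|^2$ covers a ridge term of any weight, as well as the variational penalty (2). For this choice, a suitable $v$ exists for almost every $k_*$ whose central tap exceeds $\frac12$.

### 3.4 Reweighting

The algorithm of [1] uses the weights $w_i=\mu/(\mu+|u_i|\,\|u_{i+J}\|)$, where $u_{i+J}$ is a patch and $\mu$ is an offset. For patches larger than one pixel, $(w_iu_i)_i$ is not the gradient of a penalty. A weaker statement covers every rule based on magnitudes, including this one at any fixed offset.

**Proposition 3.4.** *Assume (H) and $\ell(v)>0$. There is $c>0$ such that the following holds for large $N$. Let $k\in\mathcal K$ satisfy $\|k-k_*\|\le c(\log N)^{-2/\alpha}$, put $u=x^{(k)}$, and let the $w_i\ge0$ be arbitrary measurable functions of $|u|$. With probability at least $1-1/N$,*
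$$\mathbb E\Big[\frac{d}{ds}\Big|_{s=0}\sum_iw_i\big(x^{(k+sv)}_i\big)^2\ \Big|\ |u|\Big]\le-\ell(v)\sum_iw_iu_i^2 .$$

With the weights frozen, the energy therefore slopes on average in one fixed direction throughout a ball of logarithmic radius. We do not claim that this radius is sharp.

## 4 A Penalty That Attains the Limit

The competition described in Section 3.1 suggests penalizing salient gradients that are not isolated. This agrees with the emphasis on isolated features in [1].

Let $J=\{j:|j|\le R\}$ and $\theta>0$. For thresholds $t\in[0,\infty)^J$, put $\pi(t)=\prod_{j\in J}T(t_j)$, and define
$$\Phi_N(u)=\sup_{t}\ \frac{\#\{i:\ |u_{i+j}|\ge t_j\text{ for all }j\in J\}}{N\pi(t)+N^{\theta/2}}. \tag{7}$$
This is a sparsity penalty. It measures the largest factor by which a pattern of large gradients is over-represented. Maximizing a normalized count over thresholds is an idea from the higher criticism statistic of Donoho and Jin [12].

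**Theorem 4.1.** *Assume (H). Let $\mathcal H$ be admissible and $0<\eta<1$. There are $R,\theta,c>0$ such that, for large $N$, with probability at least $1-N^{-c}$,*
$$\Phi_N(h\star x)>\Phi_N(x)+\epsilon_N\qquad\text{for all }h\in\mathcal H\text{ with }Q_N(h)\ge\eta .$$

The proof is in Appendix C. Together with Theorem 3.1, it shows that (6) is a sharp threshold. For each margin $\eta$, patches of bounded size suffice.

Applying the theorem to the filters $h^{(k)}$ gives a consistent estimator.

**Corollary 4.2.** *Assume (H), with $p$ known, and let $y=k_*\star x$. For suitable $R,\theta$ and large $N$, with probability at least $1-N^{-c}$, every $\hat k$ that minimizes $\Phi_N(k^{-1}\star y)$ over $\mathcal K$ to within $\epsilon_N$ satisfies*
$$\|\hat k-k_*\|\le C(\log N)^{1-2/\alpha}.$$
*The same bound holds for every kernel whose cost is at most that of $k_*$.*

By Corollary 3.3, when $\ell\ne0$, no sparsity penalty satisfies the last assertion with a radius of smaller order.

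## 5 Discussion

For textured hyper-Laplacian images, non-local terms reduce the blur that a sparsity penalty can miss from a constant to order $(\log N)^{1-2/\alpha}$. For $\alpha=2/3$, dividing this threshold by four requires squaring the number of pixels. The results are asymptotic, and their constants depend on the texture level.

The slow rate is caused by monotonicity and not by a lack of information. By Chebyshev's inequality, the non-monotone score $\big|N^{-1}\|u\|^2-\mathbb Ex_i^2\big|$ rejects a partial blur as soon as $\epsilon\gg N^{-1/2}$.

Corollary 3.3 also indicates which kernel priors can escape it: on perturbations of sum zero, their gradient must be parallel to $\ell$. A frequency-weighted ridge has this property when its weights are proportional to $|(k_*)_f|^{-2}$. The data-dependent weights $1/(1+|y_f|)$ of [1] are a step in that direction.

Three questions remain open. We do not know whether the probability in Theorem 3.1(b) can be made constant for all penalties. We have not bounded from below the error of the exact minimizer of an arbitrary random cost. We have also not determined the best resolution when the latent image is re-estimated with a large residual, as in [8].

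## Appendix A. Proof of Theorem 3.1

In this appendix filters are periodic. By (4), periodizing an admissible $h$ changes $h_0$ and $\|h^\circ\|$ by $o(\|h-\delta\|_1)$, and it does not increase $\|h-\delta\|_1$.

Call a Borel set $B\subset\mathbb R^N$ *solid* if $v\in B$ and $|u|\le|v|$ imply $u\in B$. Sublevel sets of sparsity penalties are solid.

**Proposition A.1.** *Fix $M,\eta>0$. There is $c>0$ such that the following holds for large $N$. If $\|g\|_1,\|\tilde g\|_1\le M$ and*
$$\tilde g_0-g_0\ge\|g^\circ-\tilde g^\circ\|\,\big(\|g^\circ\|+\|\tilde g^\circ\|\big)+\eta, \tag{8}$$
*then every solid set $B$ satisfies*
$$\mathbb P\big((\delta+\epsilon_Ng)\star x\in B\big)\ge\mathbb P\big((\delta+\epsilon_N\tilde g)\star x\in B\big)-N^{-c}.$$

We need two lemmas. The first shows that signs remain nearly independent after a slight filtering.

**Lemma A.2.** *Let $h=\delta+\epsilon g$ with $\|g\|_1\le M$, and let $a\ge1$. Put $r=g\star h^{-1}$, $u=h\star x$, $m=|u|$ and $\sigma=\operatorname{sign}u$. As $\epsilon a\to0$, the following hold uniformly in $N$, $g$ and $m\in[0,a]^N$.*

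*(i) For every $i$,*
$$\big|\mathbb E[\sigma_i\mid m,(\sigma_j)_{j\ne i}]\big|\le(1+o(1))\,\epsilon\,|(r^\circ\star u)_i|\,V'(m_i)+O(\epsilon m_i).$$
*In particular, $\mathbb E[\sigma_i\sigma_j\mid m]=O(\epsilon a)$ for $i\ne j$.*

*(ii) For $i\ne j$, the density of $m$ equals $(1+O(\epsilon a))\,q(m_i)q(m_j)$ times a function of the other coordinates.*

*Proof.* We have $x=u-\epsilon r\star u$ and $\|r\|_1\le2M$. The density of $u$ is proportional to $e^{-\mathcal V(u)}$, where
$$\mathcal V(u)=\sum_lV\big(u_l-\epsilon(r\star u)_l\big).$$

The conditional mean in (i) is the hyperbolic tangent of half the change in $\mathcal V$ when $\sigma_i$ is flipped. Since $V$ is Lipschitz, the terms $l\ne i$ contribute $O(\epsilon m_i)$. Put $\gamma=1-\epsilon r_0$ and $\Delta=\epsilon(r^\circ\star u)_i=O(\epsilon a)$. The term $l=i$ contributes
$$\tfrac12\big(V(\gamma m_i+\Delta)-V(\gamma m_i-\Delta)\big)=\int_0^\Delta\frac{V'(\gamma m_i+z)+V'(\gamma m_i-z)}2\,dz.$$
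As $(\gamma,z)\to(1,0)$, the integrand divided by $V'(m_i)$ tends to $1$ uniformly in $m_i>0$. It suffices to check this along sequences on which $m_i$ has a limit in $[0,\infty]$. For a finite positive limit, use continuity. For an infinite limit, use $V'(z)\sim\alpha z^{\alpha-1}$. For the limit $0$, write the numerator as $V'(z+\gamma m_i)-V'(z-\gamma m_i)$ and use $V''(0)>0$. Since $|\tanh z|\le|z|$, this proves (i).

For (ii), let $\bar u$ be $u$ with entries $i$ and $j$ set to zero. The Lipschitz bound gives
$$\mathcal V(u)=\mathcal V(\bar u)+V(u_i)+V(u_j)-2V(0)+O(\epsilon a).$$
Summing $e^{-\mathcal V}$ over all signs proves the claim. $\square$

The second lemma bounds what a penalty gains from an echo at one pixel by what it loses when pixels shrink.

**Lemma A.3.** *Let $f:[0,\infty)^2\to[0,1]$ be $C^1$, nondecreasing in each variable, and equal to $1$ outside $[0,a]^2$. Let $U,Z$ be independent with density $q$. As $a\to\infty$, uniformly in $f$,*
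$$\mathbb E\big[V'(U)Z^2\,\partial_1f\big]\le(1+o(1))\frac\kappa\alpha a^{2-\alpha}\,\mathbb E[Z\,\partial_2f]+C\,\mathbb E[U\,\partial_1f],$$
*where the derivatives are evaluated at $(U,Z)$.*

*Proof.* We first claim that, for $0\le u_1\le u_2\le\infty$,
$$V'(u_1)q(u_1)\le\kappa\big(T(u_1)-T(u_2)\big)+Cu_2q(u_2), \tag{9}$$
with all functions set to zero at $\infty$. If $u_2\ge1$, this follows from $V'q\le\kappa T$ and $T(u_2)\le Cu_2q(u_2)$. If $u_2<1$, the left side is $O(u_1)$, and hence $O(u_2q(u_2))$.

Let $\phi_1\ge\phi_2$ be nondecreasing $C^1$ functions from $[0,\infty)$ to $[0,1]$. Apply (9) with $u_l=\inf\{u:\phi_l(u)>\rho\}$ and integrate over $\rho\in(0,1)$. Since $V'(u)q(u)$ and $uq(u)$ vanish at $0$ and $\infty$, we get
$$\mathbb E[V'(U)\phi_1'(U)]\le\kappa\,\mathbb E[\phi_1(U)-\phi_2(U)]+C\,\mathbb E[U\phi_2'(U)].$$

Take $\phi_1=f(\cdot,z)$ and $\phi_2=f(\cdot,\bar z)$ with $1\le\bar z\le2\le z$. Then $\phi_1-\phi_2\le\int_1^z\partial_2f(\cdot,w)\,dw$. Average over $\bar z\in[1,2]$, where $q$ is bounded below, and integrate against $z^2q(z)\,dz$. This gives
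$$\mathbb E\big[V'(U)Z^2\partial_1f;\,Z\ge2\big]\le\kappa\int_1^a\mathbb E[\partial_2f(U,w)]\int_w^\infty z^2q(z)\,dz\,dw+C\,\mathbb E[U\partial_1f].$$
By (3), the inner integral is at most $(1+o(1))\alpha^{-1}a^{2-\alpha}\,wq(w)$, uniformly for $1\le w\le a$. On the remaining event $Z<2$, use $V'(U)Z^2\le CU$. $\square$

*Proof of Proposition A.1.* Put $\epsilon=\epsilon_N$ and $a=((1+\theta)\log N)^{1/\alpha}$, where $\theta>0$ will be small. Then
$$\epsilon a\to0,\qquad \frac\kappa\alpha\,\epsilon a^{2-\alpha}=2+O(\theta). \tag{10}$$

**Truncation and smoothing.** The vector $(\delta+\epsilon\tilde g)\star x$ leaves $[-a,a]^N$ with probability at most $NT(a/(1+M\epsilon))=N^{-\theta+o(1)}$. It therefore suffices to prove the inequality, without the error term, for solid sets $B\subset[-a,a]^N$.

Let $\xi$ have a smooth density supported in $[0,1]^N$. For $m\in[0,\infty)^N$ and $\rho>0$, set
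$$f(m)=\mathbb P(m+\rho\xi\notin B). \tag{11}$$
This function is smooth, Lipschitz, nondecreasing, and equal to $1$ outside $[0,a]^N$. As $\rho\to0$ it tends to $1_{B^c}$ almost everywhere. Both filtered images have densities, so it suffices to compare the expectations of $f$.

**Interpolation.** Join $\tilde g$ to $g$ by a path $g(t)$, $0\le t\le1$, with
$$g(t)^\circ=(1-t)\tilde g^\circ+tg^\circ,\qquad -\dot g(t)_0=2\|g^\circ-\tilde g^\circ\|\big((1-t)\|\tilde g^\circ\|+t\|g^\circ\|\big)+\bar\eta.$$
By (8), the endpoints match for some constant $\bar\eta\ge\eta$. Both $g(t)$ and $\dot g(t)$ are bounded in $\ell_1$ in terms of $M$.

Let $h=\delta+\epsilon g(t)$, define $u,m,\sigma,r$ as in Lemma A.2, and put $b=\dot g(t)\star h^{-1}$. Then $\dot u=\epsilon\,b\star u$. The filters $b$ and $r$ are within $O(\epsilon)$ of $\dot g(t)$ and $g(t)$ in $\ell_1$, so
$$b_0+2\|b^\circ\|\|r^\circ\|\le-\eta+o(1). \tag{12}$$
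Put $D=\sum_i\mathbb E[m_i\partial_if(m)]\ge0$. By dominated convergence,
$$\frac1\epsilon\frac d{dt}\mathbb Ef(m)=b_0D+\sum_i\mathbb E\Big[\partial_if(m)\,\mathbb E[\sigma_i(b^\circ\star u)_i\mid m]\Big]. \tag{13}$$
Only $m\in[0,a]^N$ contributes.

**Averaging the signs.** The quantity $(b^\circ\star u)_i$ is $O(a)$ and does not involve $\sigma_i$. Lemma A.2(i) therefore bounds the conditional expectation in (13) by
$$(1+o(1))\,\epsilon V'(m_i)\,\mathbb E\big[|(b^\circ\star u)_i|\,|(r^\circ\star u)_i|\ \big|\ m\big]+O(\epsilon a)\,m_i.$$
The bound on sign correlations, together with Cauchy–Schwarz, gives
$$\mathbb E\big[(b^\circ\star u)_i^2\mid m\big]\le\sum_{j\ne i}\big(b_{i-j}^2+C\epsilon a|b_{i-j}|\big)m_j^2,$$
and the same holds for $r$. Now use $2|XY|\le\chi X^2+Y^2/\chi$ with
$$\chi=\frac{\|r^\circ\|+\sqrt{\epsilon a}}{\|b^\circ\|+\sqrt{\epsilon a}}.$$
Both $\chi$ and $1/\chi$ are $O((\epsilon a)^{-1/2})$. We obtain deterministic numbers $\omega_j\ge0$, with $\sum_j\omega_j\le\|b^\circ\|\|r^\circ\|+o(1)$, such that
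$$\mathbb E[\sigma_i(b^\circ\star u)_i\mid m]\le\epsilon V'(m_i)\sum_{j\ne i}\omega_{i-j}m_j^2+o(1)\,m_i. \tag{14}$$

**Exchange between pixels.** Fix $i\ne j$ and apply Lemma A.3 in the coordinates $(m_i,m_j)$, with the others frozen. Its three integrands are nonnegative and vanish outside the box. Lemma A.2(ii) therefore transfers the inequality to the law of $m$, at the price of factors $1+o(1)$. By (10),
$$\epsilon\,\mathbb E\big[V'(m_i)m_j^2\,\partial_if\big]\le\big(2+O(\theta)+o(1)\big)\mathbb E[m_j\partial_jf]+O(\epsilon)\,\mathbb E[m_i\partial_if].$$
Multiply by $\omega_{i-j}$ and sum over $i\ne j$. Combining the result with (13) and (14) gives
$$\frac1\epsilon\frac d{dt}\mathbb Ef(m)\le\big(b_0+2\|b^\circ\|\|r^\circ\|+O(\theta)+o(1)\big)D.$$
All error terms are uniform in $f$ and $t$. By (12), the right side is at most zero for small $\theta$ and large $N$. Integrating over $t$ completes the proof. $\square$

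To compare costs on the same image, we must quantify the effect of a loss of contrast. The argument follows the usual pattern for threshold widths, as in Russo [13].

**Lemma A.4.** *There is $c>0$, depending only on $p$, such that in any dimension, for every solid $B$ with $\gamma\le\mathbb P(x\in B)\le1-\gamma$ and every $0<\lambda<1$,*
$$\mathbb P(\lambda x\in B)\ge\mathbb P(x\in B)+c\gamma(1-\lambda).$$

*Proof.* Let $U,\tilde U$ be independent with density $q$. For a smooth nondecreasing $\phi$ with values in $[0,1]$,
$$\operatorname{Var}\phi(U)\le\tfrac12\mathbb E|\phi(U)-\phi(\tilde U)|=\int_0^\infty\phi'\,T(1-T)\le C\,\mathbb E[U\phi'(U)],$$
because $T(z)(1-T(z))\le Czq(z)$.

The Efron–Stein inequality [14] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. For $f$ as in (11), it gives
$$\operatorname{Var}f(\lambda|x|)\le C\lambda\frac d{d\lambda}\mathbb Ef(\lambda|x|).$$
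Integrate in $\lambda$ and remove the smoothing. The nonincreasing function $\psi(\lambda)=\mathbb P(\lambda x\in B)$ then satisfies
$$\psi(\lambda)-\psi(1)\ge c\int_\lambda^1\psi(1-\psi).$$
Either $\psi(\lambda)\ge1-\gamma/2$, or the integrand is at least $\gamma/4$ throughout. Both cases give the claim. $\square$

*Proof of Theorem 3.1.* Put $g=(h-\delta)/\epsilon_N$ and $\tilde g=-(\eta/2)\delta$. By (5), $\|g\|_1$ is bounded. The hypothesis $Q_N(h)\le-\eta$ gives (8) with margin $\eta/3$ after periodization. Hence, for every solid $B$,
$$\mathbb P(h\star x\in B)\ge\mathbb P(\lambda_Nx\in B)-N^{-c}. \tag{15}$$
Taking $B=\{\Phi\le z\}$ proves (a).

For (b), let $z$ be a median of $\Phi(x)$. By continuity, there is $\rho\in[0,\infty]$ for which the solid set
$$B=\{\Phi<z\}\cup\{u:\Phi(u)\le z,\ |u_0|\le\rho\}$$
satisfies $\mathbb P(x\in B)=\frac12$. By (15) and Lemma A.4, $\mathbb P(h\star x\in B)\ge\frac12+c\epsilon_N$. Thus $h\star x\in B$ and $x\notin B$ with probability at least $c\epsilon_N$. On that event, $\Phi(h\star x)\le z\le\Phi(x)$.

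For (c), there is an interval of levels $z$ on which $\mathbb P(\phi(x_J)\le z)$ is bounded away from $0$ and $1$. Apply Lemma A.4 to the sets $\{\phi\le z\}$ and integrate over $z$. This gives $\mathbb E\Phi(x)-\mathbb E\Phi(\lambda_Nx)\ge c_\phi N\epsilon_N$. Both variances are $O(N)$. Let $z$ be the midpoint of the two means. By Chebyshev's inequality and (a), $\Phi(h\star x)\le z<\Phi(x)$ with probability tending to one. $\square$

## Appendix B. Proofs for Sections 3.2–3.4

*Proof of Proposition 3.2.* For $w\ge0$, let $\Gamma_w(s)=\mathbb P(|x_i+s|>w)$. This function is even, and
$$\Gamma_w(0)=T(w),\qquad \Gamma_w'(s)=p(w-s)-p(w+s),\qquad \Gamma_w''(s)=p'(s-w)-p'(s+w). \tag{16}$$
We claim that
$$\Gamma_w(s)\le T(w)+Cs^2e^{C|s|^\alpha}\,wq(w).$$
For $w\ge1$, apply Taylor's formula with $|p'|\le Cp$ and $|V(w\pm s)-V(w)|\le C|s|^\alpha$. For $w,|s|\le1$, use $\Gamma_w''=O(w)$. For $w\le1\le|s|$, use $\Gamma_w(s)-T(w)\le1-T(w)\le Cw$.

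Write $(h\star x)_i=h_0(x_i+Z)$, where $Z=(h^\circ\star x)_i/h_0$ is independent of $x_i$. By Minkowski's inequality, the absolute moments of $Z$ of order at least one are bounded by those of $2\|h^\circ\|_1x_i$. Expanding the exponential shows that $\mathbb E[Z^2e^{C|Z|^\alpha}]=O(\|h^\circ\|_1^2)$ when $\|h^\circ\|_1$ is small. With $w=z/h_0$, we obtain
$$\mathbb P(|(h\star x)_i|>z)=\mathbb E\Gamma_w(Z)\le T(w)+C\|h^\circ\|_1^2\,wq(w).$$
Since $q$ is decreasing, $T(z)\ge T(w)+(1-h_0)wq(w)$. The result follows. $\square$

*Proof of Corollary 3.3.* Put $g=(h^{(k_N)}-\delta)/\epsilon_N$ and $\tilde g=(h^{(k)}-\delta)/\epsilon_N$. In $\ell_1$ we have $g=-s\,v\star k_*^{-1}+o(1)$ and $\tilde g=O(c)$. Thus (8) holds with margin $s\ell(v)-O(s^2)-O(c)-o(1)$.

Choose $s$ small and then $c$ much smaller. The margin is at least $s\ell(v)/2$, and $\Psi(k_N)\le\Psi(k)$. Therefore $F(k_N)\le\Phi(x^{(k_N)},\Psi(k))$. Proposition A.1, applied to the sublevel sets of $\Phi(\cdot,\Psi(k))$, proves the first claim. Theorem 3.1(b), applied to $\Phi(\cdot,\Psi(k_*))$, proves the second. $\square$

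We also justify the remark about $\Psi=\|k\|^2$. A suitable $v$ exists at $k$ whenever the three vectors $((k^{-1})_{-j})_{j\in W}$, $k$ and $\mathbf 1$ are linearly independent. Consider their determinant on the entries $j=(0,0),(1,0),(0,1)$. It is real analytic on the convex set $\{\sum_jk_j=1,\ k_0>\|k^\circ\|_1\}$. At $k=\frac23\delta+\frac13\delta_{(1,0)}$ the matrix is triangular with nonzero diagonal. The determinant is therefore nonzero almost everywhere on that set.

*Proof of Proposition 3.4.* The derivative equals $2\sum_iw_iu_i(b\star u)_i$, where $b=-v\star k^{-1}$ and $b_0=-\ell(v)+o(1)$. Let $a=(3\log N)^{1/\alpha}$. With probability at least $1-1/N$, we have $m=|u|\in[0,a]^N$.

Apply Lemma A.2(i) with $\epsilon=c(\log N)^{-2/\alpha}$. Since $V'(m_i)\le Cm_i$, the conditional mean of $\sigma_i$ is $O(\epsilon am_i)$. Hence
$$\mathbb E[u_i(b\star u)_i\mid m]\le(b_0+C\epsilon a^2)m_i^2\le-\tfrac12\ell(v)\,m_i^2$$
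for small $c$ and large $N$. Multiply by $2w_i$ and sum. $\square$

## Appendix C. Proof of Theorem 4.1

Write $\epsilon=\epsilon_N$ and $d=\|h-\delta\|_1$. The hypothesis $Q_N(h)\ge\eta$ implies $d\ge c\epsilon$. Set
$$a=((1-\theta)\log N)^{1/\alpha},\qquad A=(3\log N)^{1/\alpha},$$
so that $NT(a)=N^{\theta+o(1)}$. The constants $M,\gamma,d_0$ below depend only on $p$ and $\mathcal H$. After fixing them, we take $\theta\le\frac12$ small and $R\ge R_0$ large. All estimates are uniform in $h$.

**A single good event.** Call a site $i$ *quiet* if $|x_{i+l}|\le a^{\alpha/2}$ for $0<|l|\le\log N$. This event is independent of $x_i$. By (3), it fails with probability at most $\epsilon$ for large $N$.

Partition $\mathbb R^J$ into cubes of side $\epsilon$. Assign each site to a *cell*, according to the cube containing its patch and to whether it is quiet. Only $(\log N)^{O(1)}$ cells have a cube meeting $[-A,A]^J$.

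If a cell has probability $\rho$, its number of sites has variance $O(N\rho\log^2N)$. By Chebyshev's inequality, with probability at least $1-N^{-c}$, each of these counts differs from its mean by at most
$$N^{\theta/8}\sqrt{N\rho}\le N^{-\theta/8}N\rho+N^{3\theta/8},$$
and also $\|x\|_\infty\le A$. The other cells are then empty, and their total expected count is at most one.

From now on we work on this event. Every union $S$ of cells satisfies
$$\big|\#\{\text{sites in }S\}-N\mathbb P(S)\big|\le\epsilon\big(N\mathbb P(S)+N^{\theta/2}\big). \tag{17}$$
By (3), $\log T$ is Lipschitz. Covering each threshold event by cubes therefore gives
$$\Phi_N(x)\le1+O(\epsilon). \tag{18}$$
At a quiet site, (4) and $\|x\|_\infty\le A$ give, for $j\in J$,
$$\big|(h\star x)_{i+j}-x_{i+j}-(h_j-\delta_j)x_i\big|\le2da^{\alpha/2}. \tag{19}$$

**Case 1: $d\le\gamma a^{-\alpha}$.** Let $G(s)=\log\big(\Gamma_{z_*}(s)/T(z_*)\big)$. By (16), $G$ is even and strictly increasing on $[0,\infty)$, and $G(s)\sim\kappa s^2/2$ at zero. In particular, $G(s)\ge c\min(s^2,1)$.

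Let $S$ be the union of the quiet cells whose cubes meet
$$\big\{z\in\mathbb R^J:\ |z_0|\ge a,\ \ |z_j+h_jz_0|\ge z_*\text{ for }j\ne0\big\}.$$
Condition on $z_0$, use the monotonicity of $G$, and subtract the sites that are not quiet. This gives
$$\mathbb P(S)\ge(1-O(\epsilon))\,T(a)\prod_{j\in J\setminus\{0\}}\Gamma_{z_*}(h_ja).$$

Put $\zeta=2da^{\alpha/2}+2\epsilon$, which is $o(da^\alpha)$. By (19), every site in $S$ is counted in (7) for $u=h\star x$, with the thresholds $t_0=h_0a-\zeta$ and $t_j=z_*-\zeta$ for $j\ne0$. For these thresholds, $N\pi(t)=N^{\theta+o(1)}$. Equations (17) and (3) now yield
$$\log\Phi_N(h\star x)\ge\alpha a^\alpha(h_0-1)+\sum_{j\in J\setminus\{0\}}G(h_ja)-o(da^\alpha). \tag{20}$$

Suppose first that $d\ge M\epsilon$. By (5), the sum in (20) is at least $c\min(d^2a^2,1)$. We have $da^{2-\alpha}\ge cM$ and $da^\alpha\le\gamma$. For large $M$ and small $\gamma$, the sum therefore exceeds $2da^\alpha$, and the right side of (20) is at least $da^\alpha$.

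Suppose next that $d\le M\epsilon$. Then $h_ja\to0$ for $j\ne0$. By the definition of $\epsilon_N$, the right side of (20) equals
$$\alpha a^\alpha\epsilon\Big[\frac{h_0-1}{\epsilon}+(1-\theta)^{2/\alpha-1}\sum_{j\in J\setminus\{0\}}\frac{h_j^2}{\epsilon^2}+o(1)\Big].$$
By (4), for small $\theta$ and large $R$, the bracket is at least $Q_N(h)-\eta/2\ge\eta/2$.

In both situations $\Phi_N(h\star x)\ge1+c\epsilon\log N$. By (18), this exceeds $\Phi_N(x)+\epsilon$.

**Case 2: $d>\gamma a^{-\alpha}$.** Now $da\to\infty$. Let $S$ be the union of the quiet cells whose cubes meet
$$\big\{z\in\mathbb R^J:\ |z_0|\ge a,\ \ |z_j|\le1\text{ for }j\ne0\big\}.$$
By (17), it contains at least $cNT(a)$ sites. By (19), each of them is counted in (7) for $u=h\star x$, with the thresholds
$$t_j=\big(|h_j|a-2da^{\alpha/2}-2\big)_+=\big(|h_j|a-o(da)\big)_+,\qquad j\in J.$$
It suffices to prove that $\pi(t)/T(a)\to0$, since then $\Phi_N(h\star x)\to\infty$.

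Suppose that $d\le d_0\le\frac14$. Then $t_0\ge(1-2d)a$, and by (5) some other threshold is at least $c_1da/2$. By (3),
$$\log\frac{\pi(t)}{T(a)}\le Cda^\alpha-c(da)^\alpha.$$
Since $\alpha<1$, for small $d_0$ this is at most $-\frac c2(da)^\alpha$, which tends to $-\infty$.

Suppose finally that $d\ge d_0$. Such a filter has at least two nonzero taps, so
$$\sum_j|h_j|^\alpha>\|h\|_1^\alpha\ge1.$$
By (4), this series converges uniformly on the compact set $\{h\in\mathcal H:d\ge d_0\}$. For large $R$ we therefore have $\sum_{j\in J}|h_j|^\alpha\ge1+c$ on that set. By (3),
$$\log\frac{\pi(t)}{T(a)}=-a^\alpha\Big(\sum_{j\in J}|h_j|^\alpha-1+o(1)\Big)\to-\infty.\qquad\square$$
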